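\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tK}{\widetilde{\mathcal{K}}}
\newcommand{\oH}{\overline H}

\title[Kernel estimators for censored heavy-tailed data]{An elementary proof of the expansion of kernel extreme value estimators under censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the asymptotic expansion of Bladt, Albrecher and Beirlant for kernel estimators of the extreme value index under random right-censoring. One quantile representation of the censored sample yields both the log-excesses and the proportion of non-censored extremes. It replaces the exponential regression model for log-spacings and the limit theory for that proportion, on which the original argument rests. The proof covers every degree of censoring and every intermediate sequence, and needs neither densities nor continuity. The error terms of the printed expansion require two corrections, and we show that the statement is false without either of them.
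\end{abstract}
\keywords{extreme value index; random censoring; kernel estimators; quantile coupling}
\maketitle

\section{Introduction}

Estimation of a heavy tail from right-censored observations goes back to \cite{BGDF} and \cite{EFG}, who adapted the Hill estimator to this situation. Estimators of product-limit type are studied, among others, in \cite{BWW}, \cite{BR} and \cite{NGM}. In the underlying model, a variable $X$ and an independent censoring variable $Y$ have survival functions
\[
\overline F(x)=x^{-1/\xi}\ell(x),\qquad \overline G(x)=x^{-1/\xi_c}\ell_c(x),\qquad x>1,
\]
with $\xi,\xi_c>0$ and $\ell,\ell_c$ slowly varying. The data are $n$ independent copies $(Z_i,e_i)$ of $Z=\min\{X,Y\}$ and $e=1\{X\le Y\}$. We write
\[
\oH=\overline F\,\overline G,\qquad \xi_z=\frac{\xi\xi_c}{\xi+\xi_c},\qquad p=\frac{\xi_z}{\xi},\qquad p(z)=\Prob(e=1\mid Z=z).
\]
Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the order statistics, with ties broken in any way, and let $p_k$ be the proportion of non-censored observations among the $k$ largest.

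\cite{BAB} introduced a class of kernel estimators $H_k^{\K}$ of $\xi$, which extends that of \cite{CDM} to censored data. Their main result, Theorem 3.1, expands $H_k^{\K}-\xi$ into two independent random terms, a bias and a discretization error. (We refer throughout to the arXiv version.) Its proof imports two substantial results. One is the exponential regression model for the scaled log-spacings, with its bound on partial sums of remainders \citep{BDGS,BGST}. The other is an expansion of $p_k$ drawn from \cite{EFG} and \cite{BBWG}. The argument of \cite{EFG} uses densities, an oscillation condition on $p(z)$ and the tail quantile process. For the adapted Hill estimator, \cite{BMN} removed the conditions on $p(z)$ by means of weighted Brownian bridge approximations. We know of no other proof for the kernel class.

Here we use none of these results. We write $(Z,e)$ as a function of two independent uniform variables $(U,\eta)$ in such a way that $\Prob(e=1\mid U)$ is explicit in the tail, and $\log Z$ is explicit up to a small error. Monotonicity then bounds the errors of all top order statistics by a single number, so individual spacings never have to be approximated. What remains is Chebyshev's inequality, the de Moivre--Laplace theorem and dominated convergence.

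Several ingredients are borrowed. Conditioning on the threshold and using the representation of \cite{Renyi} is the textbook approach to the Hill estimator \citep{dHF}. Generating the indicators from auxiliary uniform variables, and comparing them with Bernoulli($p$) variables, is due to \cite{EFG}. Working with $\Prob(e=1\mid Z>x)$ instead of $p(x)$ is the idea of \cite{BMN}. They also transform censored and non-censored observations separately, following \cite{EK}. The final linearization in $p_k$ is as in \cite{BAB}. What we add is the choice of the two transformations so that they agree to second order, and the direct treatment of the estimator that this permits.

The statement in \cite{BAB} needs some care. Its proof differentiates the kernel and takes limits of Riemann sums without stating hypotheses, and we make these explicit in condition (K) below. Moreover, two of its error terms are too small as printed.
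\begin{itemize}
\item The normal term needs a factor $1+o_p(1)$. This factor appears in their equation (21) but not in their theorem.
\item The second-order remainder needs a factor $w_k$. It is bounded for two of their three kernels and of order $\log k$ for the third. It can be dropped for all kernels when the second-order condition holds in differentiated form.
\end{itemize}
We prove that neither factor can be omitted in general. Apart from these corrections, the theorem is obtained in full.

Section \ref{sec2} recalls the estimators and proves a law of large numbers for their weights. Section \ref{sec3} derives the expansion, which is stated as Theorem \ref{main}. Section \ref{sec4} contains a counterexample and is not needed for the proof.

\section{Kernel estimators for $\xi$}\label{sec2}

\subsection{The kernels}
Put $u_i=i/(k+1)$ and $\lambda_i=\log(1/u_i)$ for $i\le k$. A kernel is a function $\K(u,q)\ge0$ with $\int_0^1\K(u,q)\dd u=1/q$ for $q\in(0,1]$. It defines the estimator
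\begin{equation}\label{est}
H_k^{\K}=\frac1k\sum_{i=1}^k\frac{\K(u_i,p_k)}{\lambda_i}\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}}
\end{equation}
and the associated kernels
\[
\tK_k(u_j,q)=\frac1j\sum_{i=1}^j\frac{\K(u_i,q)}{\lambda_i},\qquad
\tK(u,q)=\frac1u\int_0^u\frac{\K(v,q)}{\log(1/v)}\dd v .
\]
Some regularity is indispensable, since \eqref{est} involves only rational $u$, and values there do not affect the norming. We assume the following.
\begin{itemize}
\item[(K)] $\K(u,q)$ is differentiable in $q$ on an open interval $J\ni p$. Both $f=\K$ and $f=\partial_q\K$ are continuous at $(u,p)$ for almost every $u$, and satisfy $\sup_{q\in J}|f(u,q)|\le g(\min\{u,1-u\})$ for some non-increasing integrable $g$.
\end{itemize}
We also set
\[
w_k=1+\sup_{q\in J}\frac1k\sum_{i=1}^k\frac{\K(u_i,q)}{\lambda_i}.
\]
All three kernels of \cite{BAB} satisfy (K), as is checked in the examples of Section \ref{sec3}.

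\subsection{A law of large numbers}
Let $E_1,\dots,E_k$ be independent standard exponential variables and $S_i=\sum_{j=i}^kE_j/j$. Let $f$ be $\K$ or $\partial_q\K$, and let $h$ be $1$-Lipschitz on $[0,\infty)$ with $h(0)=0$. We claim that for any random $q_k\to_p p$,
\begin{equation}\label{lln}
\frac1k\sum_{i=1}^k f(u_i,q_k)\frac{h(S_i)}{\lambda_i}\to_p\int_0^1f(u,p)\frac{h(\log(1/u))}{\log(1/u)}\dd u .
\end{equation}
Summing the inequalities $\log(1+1/j)\le1/j\le(1+1/j)\log(1+1/j)$ over $i\le j\le k$ gives
\begin{equation}\label{mom}
1\le\E(S_i/\lambda_i)\le1+\frac1i,\qquad
\operatorname{Var}(S_i/\lambda_i)\le\frac{\E S_i}{i\lambda_i^2}\le\frac{2}{i\lambda_i}.
\end{equation}
Read each average over $i$ as an integral over $u\in(0,1)$, with $i=\lceil ku\rceil$. Then $u_i\to u$, and $\sup_{q\in J}|f(u_i,q)|$ is at most the integrable function $g(\min\{u,1-u\}/2)$. By \eqref{mom}, $\E|S_i/\lambda_i-1|$ is at most $3$ and tends to $0$ for each $u$. By dominated convergence, replacing $S_i$ with $\lambda_i$ in \eqref{lln} therefore changes the sum by $o_p(1)$. Again by dominated convergence, the resulting sum has the stated limit along every deterministic sequence $q_k\to p$, and hence also when $q_k\to_p p$. This proves \eqref{lln}.

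\section{Asymptotic representations}\label{sec3}

As in \cite{BAB}, we assume the condition of \cite{HW},
\begin{equation}\label{HW}
\ell(x)=C\{1+Dx^{-\beta}(1+o(1))\},\qquad
\ell_c(x)=C_c\{1+D_cx^{-\beta_c}(1+o(1))\}
\end{equation}
as $x\to\infty$, with $C,C_c,\beta,\beta_c>0$ and $D,D_c$ real. Put
\begin{gather*}
C_z=CC_c,\qquad \beta_z=\min\{\beta,\beta_c\},\qquad r=-\rho_z=\beta_z\xi_z,\\
d=D1_{\beta\le\beta_c},\qquad d_c=D_c1_{\beta_c\le\beta},\qquad D_z=d+d_c,\\
Q_{0,z}(t)=-\xi_z^2\beta_zD_z(C_zt)^{\rho_z},\qquad
\kappa_z=-\frac{d\xi-d_c\xi_c}{D_z\xi\xi_c}.
\end{gather*}
(In their definition of $Q_{0,z}$, the constant $C_z$ is misprinted as $C$.) The definition of $\kappa_z$ presupposes $D_z\ne0$; for $D_z=0$ see Remark \ref{rem2}. Throughout, $k,n\to\infty$ with $k/n\to0$. We abbreviate $b(s)=Q_{0,z}(1/s)$ and $a=(k/n)^r$, so that $Q_{0,z}(n/k)$ is a constant multiple of $a$.

\subsection{One observation}\label{one}
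Let $\oH^{(j)}(x)=\Prob(Z>x,\,e=j)$ for $j=0,1$. By \eqref{HW},
\begin{align}
\oH(x)&=C_zx^{-1/\xi_z}\{1+(D_z+o(1))x^{-\beta_z}\},\label{H}\\
\oH^{(1)}(x)&=\int_{(x,\infty)}\overline G(y-)\dd F(y)
=C_zx^{-1/\xi_z}\Big\{p+\frac{pD_z+rd+o(1)}{1+r}\,x^{-\beta_z}\Big\}.\nonumber
\end{align}
For the second line, insert the expansion of $\overline G$ and apply
\[
\int_{(x,\infty)}y^{-\gamma}\dd F(y)=x^{-\gamma}\overline F(x)-\gamma\int_x^\infty y^{-\gamma-1}\overline F(y)\dd y
\]
with $\gamma=1/\xi_c$ and $\gamma=1/\xi_c+\beta_z$. Since $d-pD_z=(d\xi-d_c\xi_c)/(\xi+\xi_c)$ and $x^{-\beta_z}\sim(\oH(x)/C_z)^r$, division gives
\begin{equation}\label{ratio}
\frac{\oH^{(1)}(x)}{\oH(x)}=p+\frac{\kappa_z\,b(\oH(x))}{1+r}+o(\oH(x)^r).
\end{equation}

Define $\pi(s)=p+\kappa_zb(s)$ on $(0,s_0]$, and on $(s_0,1)$ let $\pi$ be the constant that makes $\int_0^1\pi=\Prob(e=1)$. As $0<\Prob(e=1)<1$, we can take $s_0$ so small that $\pi$ is bounded away from $0$ and $1$. As $s\downarrow0$,
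\begin{equation}\label{pi}
\pi(s)\to p,\qquad \frac1s\int_0^s\pi(t)\dd t=p+\frac{\kappa_zb(s)}{1+r}+o(s^r).
\end{equation}
The increasing functions $M_1(s)=\int_0^s\pi$ and $M_0(s)=s-M_1(s)$ map $[0,1]$ onto $[0,\Prob(e=1)]$ and $[0,\Prob(e=0)]$, with Lipschitz inverses. So $T_j=M_j^{-1}\circ\oH^{(j)}$ is a survival function. Let $\psi_j(s)=\inf\{x:T_j(x)\le s\}$, which is non-increasing. With $U,\eta$ independent and uniform on $(0,1)$, we may then take
\begin{equation}\label{rep}
e=1\{\eta\le\pi(U)\},\qquad Z=\psi_e(U).
\end{equation}
Indeed, this pair has the required law:
\[
\Prob(Z>x,\,e=j)=\Prob(U<T_j(x),\,e=j)=M_j(T_j(x))=\oH^{(j)}(x).
\]

The point of this choice of $\pi$ is that $\psi_0$ and $\psi_1$ agree to second order. By \eqref{ratio} and \eqref{pi}, $\oH^{(j)}=M_j(\oH)+o(\oH^{1+r})$ for both $j$. Hence $T_j=\oH+o(\oH^{1+r})$ also has the expansion \eqref{H}. Taking logarithms in $T_j(x)\le s\le T_j(x-)$ at $x=\psi_j(s)$, we obtain for $j=0,1$
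\begin{equation}\label{psi}
\log\psi_j(s)=\phi(s)+o(s^r),\qquad\text{where }\ \phi(s)=\xi_z\log(C_z/s)-b(s)/r.
\end{equation}

\subsection{The top observations}\label{top}
Generate the sample by \eqref{rep} from independent pairs $(U_i,\eta_i)$, and relabel it so that $U_1<\dots<U_n$. The $\eta_i$ remain independent uniform variables, independent of the $U_i$. We use three standard facts on uniform order statistics:
\begin{itemize}
\item $nU_{k+1}/k=1+O_p(k^{-1/2})$;
\item given $U_{k+1}=s$, the variables $U_1,\dots,U_k$ form an ordered uniform sample on $(0,s)$;
\item $E_j=j\log(U_{j+1}/U_j)$, $j\le k$, are independent and standard exponential \citep{Renyi}.
\end{itemize}
With these $E_j$ we have $S_i=\log(U_{k+1}/U_i)$. Writing $h_r(x)=(1-\exp(-rx))/r$, the definition of $\phi$ gives the identity
\begin{equation}\label{phi}
\phi(U_i)-\phi(U_{k+1})=\xi_zS_i+b(U_{k+1})h_r(S_i).
\end{equation}

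By \eqref{psi},
\[
\varepsilon:=\max_{j=0,1}\ \sup_{s\le U_{k+1}}|\log\psi_j(s)-\phi(s)|=o_p(a).
\]
Each $Z_i$ lies between $\min_j\psi_j(U_i)$ and $\max_j\psi_j(U_i)$. Both bounds are non-increasing in $i$, so the $i$th largest observation lies between them too. Thus
\begin{equation}\label{sand}
|\log Z_i-\phi(U_i)|\le\varepsilon,\qquad|\log Z_{n-i+1,n}-\phi(U_i)|\le\varepsilon,\qquad i\le k+1,
\end{equation}
and for all $i\le k$ at once,
\begin{equation}\label{exc}
\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}}=\xi_zS_i+b(U_{k+1})h_r(S_i)+\Delta_i,\qquad|\Delta_i|\le2\varepsilon .
\end{equation}

We turn to $p_k$. If an observation with label $i\le k$ is not among the $k$ largest, then $Z_i\le Z_{n-k,n}$, so \eqref{phi} is at most $2\varepsilon$ by \eqref{sand}. Since $0\le h_r(x)\le x$, this forces $S_i\le4\varepsilon/\xi_z$ on the event $|b(U_{k+1})|\le\xi_z/2$, whose probability tends to one. Given $U_{k+1}$, the number $\varepsilon$ is fixed and the $S_i$ are an ordered standard exponential sample. The conditional mean number of $i\le k$ with $S_i\le4\varepsilon/\xi_z$ is thus at most $4k\varepsilon/\xi_z$. By Markov's inequality,
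\[
p_k=\frac1k\sum_{i=1}^ke_i+o_p(a).
\]
Next, $B=\sum_{i\le k}1\{\eta_i\le p\}$ is binomial$(k,p)$ and independent of the $U_i$. Given $U_{k+1}=s$, the difference $\sum_{i\le k}e_i-B$ is distributed as a sum of $k$ i.i.d.\ variables with mean $s^{-1}\int_0^s\pi-p$ and variance at most $\sup_{t\le s}|\pi(t)-p|$. So \eqref{pi} and Chebyshev's inequality yield
\[
\frac1k\sum_{i=1}^ke_i=\frac Bk+\frac{\kappa_zQ_{0,z}(n/k)}{1+r}+o_p(a+k^{-1/2}).
\]
Finally, let $F_B$ and $\Phi$ be the distribution functions of $B$ and of the standard normal law. With one further independent uniform variable $\eta_0$, put
\[
N=\Phi^{-1}\big(\eta_0F_B(B)+(1-\eta_0)F_B(B-)\big).
\]
Then $N$ is standard normal and independent of the $U_i$. The de Moivre--Laplace theorem gives $(B-kp)/\sqrt{kp(1-p)}=N+o_p(1)$. Altogether,
\begin{equation}\label{pk}
p_k-p=\sqrt{p(1-p)}\,\frac N{\sqrt k}+\frac{\kappa_zQ_{0,z}(n/k)}{1+r}+o_p(a+k^{-1/2}).
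\end{equation}

\subsection{The estimator}\label{estim}
Inserting \eqref{exc} into \eqref{est} gives
\begin{equation}\label{dec}
H_k^{\K}=\xi_zA(p_k)+b(U_{k+1})\,\frac1k\sum_{i=1}^k\K(u_i,p_k)\frac{h_r(S_i)}{\lambda_i}+R,
\end{equation}
where
\begin{align*}
A(q)&=\frac1k\sum_{i=1}^k\K(u_i,q)\frac{S_i}{\lambda_i}=\frac1k\sum_{j=1}^k\tK_k(u_j,q)E_j,\\
R&=\frac1k\sum_{i=1}^k\K(u_i,p_k)\frac{\Delta_i}{\lambda_i}.
\end{align*}
By \eqref{pk}, $p_k\to_p p$. Condition (K) lets us differentiate the norming of the kernel, which gives $\int_0^1\partial_q\K(u,p)\dd u=-p^{-2}$. The mean value theorem and \eqref{lln} with $h(x)=x$ then show that
\begin{equation}\label{lin}
A(p_k)=A(p)-(p^{-2}+o_p(1))(p_k-p).
\end{equation}
By \eqref{lln} with $h=h_r$ and Fubini's theorem, the average in the middle term of \eqref{dec} converges in probability to
\begin{equation}\label{bias}
\int_0^1\frac{\K(v,p)}{\log(1/v)}\,\frac{1-v^r}{r}\dd v=\int_0^1u^r\tK(u,p)\dd u,
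\end{equation}
and its coefficient is $b(U_{k+1})=Q_{0,z}(n/k)+o_p(a)$. Lastly, $|R|\le2\varepsilon w_k=o_p(aw_k)$ when $p_k\in J$.

\subsection{Smoother models}\label{smooth}
Sections \ref{top} and \ref{estim} used only \eqref{pi}, \eqref{rep}, \eqref{psi} and the monotonicity of the $\psi_j$. This gives two supplements.

Suppose that $p(z)\to p$, as is taken for granted in \cite{BAB}. Then \eqref{rep} also holds with $\psi_0=\psi_1=\psi$ and $\pi(s)=p(\psi(s))$, where $\psi(s)=\inf\{x:\oH(x)\le s\}$. This is the construction of \cite{EFG}. Relation \eqref{psi} follows from \eqref{H} as before. For $x=\psi(s)$ we have $\int_0^{\oH(x)}\pi=\oH^{(1)}(x)$ and
\[
0\le s-\oH(x)\le\oH(x-)-\oH(x)=o(s^{1+r}),
\]
so \eqref{pi} follows from \eqref{ratio}. Now $Z_i=\psi(U_i)$, and $N$ is independent of all the $Z_i$.

Suppose next that $\ell$ and $\ell_c$ are eventually continuously differentiable, with
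\begin{equation}\label{diff}
\frac{x\ell'(x)}{\ell(x)}=-(\beta D+o(1))x^{-\beta},\qquad
\frac{x\ell_c'(x)}{\ell_c(x)}=-(\beta_cD_c+o(1))x^{-\beta_c}.
\end{equation}
The hazard rates of $X$ and $Z$ are then asymptotic to $1/(\xi x)$ and $1/(\xi_zx)$. Their ratio $p(x)$ tends to $p$, so the preceding construction applies, and
\[
-s(\log\psi)'(s)=\big\{1/\xi_z+(\beta_zD_z+o(1))\psi(s)^{-\beta_z}\big\}^{-1}=-s\phi'(s)+o(s^r).
\]
Dividing by $s$ and integrating over $[U_i,U_{k+1}]$ gives $\max_{i\le k}|\Delta_i|/S_i=o_p(a)$. Hence $|R|\le o_p(a)A(p_k)=o_p(a)$.

\medskip
It remains to substitute \eqref{pk}, \eqref{lin} and \eqref{bias} into \eqref{dec} and to subtract $\xi=\xi_z/p$. The error $o_p(k^{-1/2})$ can be absorbed in the normal term, because $1/N=O_p(1)$. We have proved the following.

\begin{theorem}\label{main}
Assume \eqref{HW} and {\rm(K)}, and let $k,n\to\infty$ with $k/n\to0$. For each $n$, the sample can be defined jointly with independent variables $N,E_1,\dots,E_k$, where $N$ is standard normal and the $E_j$ are standard exponential, so that
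\begin{align}
H_k^{\K}-\xi={}&-\sqrt{p(1-p)}\,\frac{\xi_z}{p^2}\frac N{\sqrt k}(1+o_p(1))
+\frac{\xi_z}k\sum_{j=1}^k\tK_k\Big(\frac j{k+1},p\Big)(E_j-1)\nonumber\\
&+Q_{0,z}(n/k)\Big\{\frac{-\kappa_z\xi_z}{p^2(1-\rho_z)}+\int_0^1u^{-\rho_z}\tK(u,p)\dd u\Big\}\nonumber\\
&+\xi_z\Big(\frac1k\sum_{j=1}^k\tK_k\Big(\frac j{k+1},p\Big)-\frac1p\Big)+o_p\big(w_kQ_{0,z}(n/k)\big).\label{exp}
\end{align}
The last term is $o_p(Q_{0,z}(n/k))$ if $w_k$ is bounded or if \eqref{diff} holds. If $p(z)\to p$, then $N$ can be taken independent of $(Z_1,\dots,Z_n,E_1,\dots,E_k)$, and hence of the log-spacings.
\end{theorem}

\begin{remark}\normalfont
The factor $1+o_p(1)$ cannot be omitted. Take $\K(u,q)=q^{-1}\log(1/u)$, and let $k$ grow so slowly that $ka\to0$. With $\bar E=k^{-1}\sum_{j\le k}E_j$, \eqref{exc} gives $H_k^{\K}=\xi_z\bar E/p_k+o_p(1/k)$. Without the factor, \eqref{exp} would imply
\[
kp_k=k\Big(\frac1p-\frac{\sqrt{p(1-p)}}{p^2\bar E}\frac N{\sqrt k}\Big)^{-1}+o_p(1).
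\]
Given $\bar E$, the leading term is a function of $N$ with slope asymptotic to $\sqrt{kp(1-p)}$, uniformly on bounded sets. Its fractional part is therefore asymptotically uniform, whereas $kp_k$ is an integer.
\end{remark}

\begin{remark}\label{rem2}\normalfont
The proof involves $\kappa_z$ only through the product $\kappa_zQ_{0,z}$, from which $D_z$ cancels. Read in this way, \eqref{exp} also holds for $D_z=0$, with remainder $o_p(aw_k)$.
\end{remark}

\noindent{\bf Examples.}
The three kernels of \cite{BAB} are
\[
\K_0(u,q)=\frac{\log(1/u)}q,\qquad \K_1(u,q)=u^{q-1},\qquad \K_2(u,q)=\frac{u^{q-1}-1}{1-q}=\int_u^1v^{q-2}\dd v .
\]
For $q\in J=(p/2,1)$, they and their $q$-derivatives are continuous and bounded by a constant times $u^{q-1}(1+\log^2u)$. So (K) holds for every $p\in(0,1)$, with $g(u)$ a multiple of $u^{p/4-1}$.

\smallskip\noindent
1. The kernel $\K_0$ gives the adapted Hill estimator. Here $\tK_k(\cdot,p)=\tK(\cdot,p)=1/p$ and $w_k$ is bounded. If $\sqrt k\,Q_{0,z}(n/k)\to\mu\in\mathbb R$, we recover the known limit
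\[
\sqrt k\,(H_k^{\K_0}-\xi)\to_d\mathcal N\Big(\frac{\mu\,d}{D_z\,p^2(1-\rho_z)},\ \frac{\xi^2}p\Big).
\]

\smallskip\noindent
2. The kernel $\K_2$, which \cite{BAB} recommend, satisfies $\K_2(u,q)\le u^{q-1}\log(1/u)$. So $w_k$ is bounded, and the remainder is $o_p(Q_{0,z}(n/k))$ under \eqref{HW} alone, for light and heavy censoring alike.

\smallskip\noindent
3. The kernel $\K_1$ does not vanish at $u=1$, and $w_k$ is of order $\log k$. The remainder is still $o_p(Q_{0,z}(n/k))$ for Burr and Fr\'echet distributions, since they satisfy \eqref{diff}.

\section{The remainder for the kernel $\K_1$}\label{sec4}

We show that under \eqref{HW} alone the factor $w_k$ cannot be omitted, even if $p(z)$ is constant. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<s<1$ put
\[
\delta(s)=\sum_{m\ge m_0}\frac{2^{-m}}{\sqrt m}\,\chi\big(2^{m/2}\log(2^ms)\big),\qquad
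\psi(s)=s^{-1}\exp(s+\delta(s)).
\]
For large $m_0$ the summands have disjoint supports, $\delta(s)=o(s)$ and $s\delta'(s)=O(\sqrt s)$, and $\psi$ is strictly decreasing. Let $\oH=\psi^{-1}$, $\overline F=\oH^{3/4}$ and $\overline G=\oH^{1/4}$. Then \eqref{HW} holds with $\xi_z=\beta_z=C_z=D_z=1$, and $p(z)=p=3/4$. In the construction of Section \ref{smooth} we have $\log\psi=\phi+\delta$, so that $\Delta_i=\delta(U_i)-\delta(U_{k+1})$.

Take $n=8^m$ and $k=4^m$, so that $|Q_{0,z}(n/k)|=a=k^{-1/2}$. Since $\log(2^mU_{k+1})=O_p(2^{-m})$, the following statements hold with probability tending to one. First, $\delta(U_{k+1})=a/\sqrt m$, which is the maximum of $\delta$ on $(0,U_{k+1}]$. Hence all $\Delta_i\le0$. Second, all $i$ in $I=\{i:2^{-m/3}\le\lambda_i\le1/3\}$ satisfy $2^{-m/3}/2\le S_i\le1/2$, by \eqref{mom} at the two ends of $I$ and monotonicity. The corresponding $U_i$ lie between the supports of two consecutive summands, so $\Delta_i=-a/\sqrt m$ on $I$. As $\K_1\ge1$,
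\[
\sqrt k\,R\le-\frac1{\sqrt m}\cdot\frac1k\sum_{i\in I}\frac1{\lambda_i}\sim-\frac{\log2}3\sqrt m .
\]
On the other hand, by \eqref{mom} and Minkowski's inequality, the standard deviation of $A(p)$ is at most
\[
\frac1k\sum_{i=1}^ku_i^{-1/4}\sqrt{\frac2{i\lambda_i}}=O(k^{-1/2}).
\]
So the first three terms on the right of \eqref{exp} are $O_p(k^{-1/2})$, and \eqref{pk}--\eqref{bias} give
\[
\sqrt k\,\Big(H_k^{\K_1}-\frac{\xi_z}k\sum_{j=1}^k\tK_k(u_j,p)\Big)=\sqrt k\,R+O_p(1)\to_p-\infty .
\]
An expansion with remainder $o_p(Q_{0,z}(n/k))$ would make the left-hand side bounded in probability, however the normal variable $N$ and the independent exponential variables $E_j$ were chosen.

\section{Conclusion}

The expansion of the censored kernel estimators follows from one representation of the sample, in which censored and non-censored observations have the same quantile function up to second order. The same error bound controls the log-excesses and the identity of the $k$ largest observations. No theory of log-spacings or of empirical processes is needed, and $\sqrt k\,Q_{0,z}(n/k)$ need not be bounded. The argument also shows that smoothness of the tails affects the remainder only for kernels with substantial weight next to the threshold. It uses $\rho_z<0$ in an essential way, and an equally direct treatment of $\rho_z=0$, which includes the log-gamma model, would be of interest.

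\end{document}
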